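# Optimal balanced scotch-taping for spectral clustering of annotated sparse graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scotch-taping encodes the node annotations of a graph as extra hyperedges. We determine how far its spectral embedding can be improved by redesigning these hyperedges, for the symmetric assortative stochastic block model with $N$ nodes, constant mean degree, and symmetric noisy annotations. We allow any $o(N)$ weighted hyperedges chosen without looking at the graph, provided that the total weight at a node is bounded above and below and is balanced among symmetric annotation values. The largest limiting squared correlation between the planted groups and a combination of $o(N)$ leading eigenvectors is given by a recursion on a Poisson tree. An explicit design, independent of the mean degree, attains it. With two groups and one noisy label per node, the second eigenvector attains it, and this requires hyperedges that mix the labels.

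## I. Introduction

The nodes of a network often carry discrete annotations that agree only partly with its module structure. One way to use them is to build them into a generative model [2] and run belief propagation, whose optimality on sparse two-group models is studied in Refs. [3, 4]. Another is to combine them with the graph in a spectral method. Guarantees for this approach mainly concern graphs with growing degrees [5, 6].

Kawamoto [1] proposed a data representation called scotch-taping: annotations become hyperedges, and ordinary spectral clustering is applied to the resulting factor graph. His replica calculation and simulations indicate that hyperedges aligned with the groups (Type 2) sharpen the second eigenvector. A few uniform hyperedges (Type 1) hardly change it, many degrade it, and cutting hyperedges into pieces has little effect. These comparisons leave open which hyperedges are best and how well they perform.

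In this study, we answer both questions at every constant mean degree, for the balanced, graph-independent designs defined in Sec. II. We prove an upper bound for all such designs and construct one that meets it. Performance is measured by squared correlation, rather than by the fraction of correct signs used in Ref. [1].

Several ingredients have precedents for graphs without annotations. Weak uniform edges are a known regularizer [7]. Our calculations involve the Bethe Hessian [8], which was analyzed rigorously at parameter $\sqrt c$ by Stephan and Zhu [9] and by Dong and McKenzie [10]. The latter also build approximate eigenvectors from Green's functions on a tree. The parameter value that appears here was proposed by Dall'Amico, Couillet, and Tremblay [11]. The link between linear estimation on trees and conductances is due to Evans, Kenyon, Peres, and Schulman [12]. To our knowledge, the optimization over hyperedges and its solution are new.

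## II. Scotch-taping of an annotated block model

Fix $K\ge2$, $c>0$, and $0<\theta<1$. The groups $\sigma_1,\dots,\sigma_N$ are independent and uniform on $\{1,\dots,K\}$. Given the groups, the graph $G$ contains each edge $ij$ independently with probability
$$\frac cN\bigl(1-\theta+K\theta\,\mathbb 1\{\sigma_i=\sigma_j\}\bigr).\tag{1}$$
Its adjacency and degree matrices are $A$ and $D=\operatorname{diag}(d_i)$. Each node independently receives an annotation $y_i$ in a finite set $\mathcal Y$, with a law that depends on $\sigma_i$. A value $y_i$ may stand for a whole list of tags, including the empty list.

Fix a function $f$ on the groups with mean zero and variance one, and put
$$x_i=f(\sigma_i),\qquad z_i=\mathbb E[x_i\mid y_i].$$
We assume that $\mathcal Y$ is partitioned into *classes* such that the class $\omega_i$ of $y_i$ is independent of $\sigma_i$ and
$$\mathbb E[z_i\mid\sigma_i,\omega_i]=\eta_{\omega_i}^2\,x_i .\tag{2}$$
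The *reliabilities* satisfy $0\le\eta_\omega<1$ and are not all zero. We abbreviate $\eta_i=\eta_{\omega_i}$ and $s_i=\eta_i^2/(1-\eta_i^2)$.

Equation (2) holds whenever permutations of the groups act on $\mathcal Y$ and preserve the joint law of $(\sigma_i,y_i)$. The classes are then the orbits, because a linear map that commutes with all permutations is a scalar on mean-zero functions. The simplest case is a *noisy label*: $y_i$ copies $\sigma_i$ with probability $\eta\in(0,1)$ and is uniform otherwise. It has one class, of reliability $\eta$.

A *tape* is a family of nonempty hyperedges $h^r\in\{0,1\}^N$ with weights $w_r>0$, for $r=1,\dots,R$. The *load* of node $i$ is $\ell_i=\sum_rw_rh_i^r$. The eigenvalue equation of Ref. [1] reads
$$(A+D+2W)\phi=\lambda D_U\phi,\qquad W=\sum_r w_r\frac{h^rh^{r\top}}{\mathbf 1^\top h^r},\qquad D_U=D+\operatorname{diag}(\ell_i).\tag{3}$$
An integer weight represents repeated hyperedges, and we also allow real weights. Since $0\preceq W\preceq\operatorname{diag}(\ell_i)$, the eigenvalues satisfy $2=\lambda_1\ge\lambda_2\ge\dots\ge0$.

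We call a sequence of tapes *balanced* if the following conditions hold.

1. Given the annotations, the tape is independent of the graph and the groups.
2. $R=o(N)$, and the loads lie in a fixed compact subset of $(0,\infty)$.
3. The empirical law of $(y_i,\ell_i)$ converges weakly in probability to a fixed law under which the load depends on the annotation only through its class.

The restriction $R=o(N)$ is also made in Ref. [1]. Positive loads prevent small unannotated components from producing extensively many eigenvalues equal to 2. Within these conditions, hyperedges may be copied, merged, cut, or randomized freely.

Our question is how informative the leading eigenvectors of a balanced tape can be. Section III states the answer. Section IV solves an estimation problem on a tree, and Sec. V transfers the solution to the graph. Longer technical arguments are in the appendices.

## III. Limit of spectral clustering of scotch-taped graphs

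Let $\mathcal E_m$ be the span of the first $m$ eigenvectors of Eq. (3), with ties broken arbitrarily. We define the overlaps
$$\operatorname{ov}(\phi)=\frac{(x^\top\phi)^2}{N|\phi|^2},\qquad \operatorname{ov}(\mathcal E_m)=\max_{0\ne\phi\in\mathcal E_m}\operatorname{ov}(\phi).$$
Let $S$ be the increasing limit of the iteration
$$S\ \overset{d}{=}\ s_o+\sum_{j=1}^{n}\frac{\theta^2S_j}{1+(1-\theta^2)S_j},\qquad n\sim\operatorname{Poisson}(c),\tag{4}$$
started from zero. Here $s_o$ has the law of $s_i$, the $S_j$ are copies of $S$, and all variables on the right are independent. Put
$$q_*=\mathbb E\frac{S}{1+S}.$$

**Theorem 1 (upper bound).** For every balanced tape and every $m=o(N)$,
$$\operatorname{ov}(\mathcal E_m)\le q_*+o_P(1).$$

The matching tape has two kinds of hyperedges. For each class $\omega$, join all nodes of that class with weight $w_1(\omega)$. For each value $y\in\omega$, join all nodes annotated $y$ with weight $w_2(\omega)$. The weights are
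$$\boxed{\;w_1(\omega)=\frac{(1-\theta)^2}{2\theta(1-\eta_\omega^2)},\qquad w_2(\omega)=\frac{1-\theta^2}{2\theta(1-\eta_\omega^2)}\;}\tag{5}$$
This tape is balanced, with loads $\ell_i^*=(1-\theta)/[\theta(1-\eta_i^2)]$.

**Theorem 2 (attainment).** For the tape (5), the following limits hold in probability.

(a) There is a sequence $m=o(N)$ with $\operatorname{ov}(\mathcal E_m)\to q_*$.

(b) If every reliability is positive, then $m=|\mathcal Y|$ suffices.

(c) For noisy labels, $\lambda_2,\dots,\lambda_K\to1+\theta$, and a constant gap separates them from $\lambda_{K+1}$. If also $K=2$, then $\operatorname{ov}(\phi_2)\to q_*$.

For two groups, Ref. [1] uses the ratio $\epsilon=(1-\theta)/(1+\theta)$ of the two edge probabilities. With a label error rate $\xi=(1-\eta)/2$, Eq. (5) becomes
$$w_2=\frac{\epsilon}{2\xi(1-\xi)(1-\epsilon^2)},\qquad w_1=\epsilon\,w_2 .$$
For example, when $\theta=\eta^2=1/3$, one uniform hyperedge and two copies of each label hyperedge are optimal for every $c$.

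**Theorem 3 (necessity).** Suppose that one of the first $m=o(N)$ eigenvectors of a balanced tape has overlap tending to $q_*$ in probability. Then its eigenvalue tends to $1+\theta$, the limiting loads are $\ell_i^*$, and
$$\frac{z^\top Wz}{\sum_i\ell_iz_i^2}\to\frac{1+\theta}{2}\quad\text{in probability}.\tag{6}$$

If each hyperedge contains only nodes with the same annotation, the ratio in Eq. (6) equals 1. Thus, within the balanced class, no reweighting or cutting of the label hyperedges alone yields an optimal leading eigenvector.

## IV. Solution on the tree

On any graph, define
$$\Lambda=I+\gamma(\theta D-A),\qquad\gamma=\frac{\theta}{1-\theta^2},\qquad\mathsf s=\operatorname{diag}(s_i).$$
The matrix $\Lambda$ is a multiple of the Bethe Hessian at parameter $1/\theta$. On a locally finite tree, direct substitution gives $\Lambda\Sigma=I$, where $\Sigma_{ij}=\theta^{\operatorname{dist}(i,j)}$.

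### A. Message-passing equation

To a number $S\ge0$ we associate
$$v=\frac1{1+S},\qquad q=1-v,\qquad p=\theta^2q,\qquad\kappa=\frac{p}{1-p}=\frac{\theta^2S}{1+(1-\theta^2)S}.$$
Consider a finite tree with root $o$ and arbitrary $s_i\ge0$. Eliminating nodes from the leaves upward shows that the solution of $(\Lambda+\mathsf s)u=b$ has $u_o=\psi_o$, where
$$S_i=s_i+\sum_{j}\kappa_j,\qquad\psi_i=v_i\Bigl(b_i+\sum_{j}\frac{\theta\psi_j}{1-p_j}\Bigr)\tag{7}$$
and $j$ runs over the children of $i$. Writing $|j|$ for depth, the Green's function $\mathsf g=(\Lambda+\mathsf s)^{-1}$ satisfies
$$\mathsf g_{oj}=v_o\prod_{i\in(o,j]}\frac{\theta}{1+(1-\theta^2)S_i},\qquad\sum_j\mathsf g_{oj}s_j\theta^{|j|}=q_o.\tag{8}$$
The product runs along the path to $j$, omitting $o$. The second identity is the root entry of $\mathsf g+\mathsf g\,\mathsf s\,\Sigma=\Sigma$.

In particular, $\mathsf g_{oj}$ decreases when the $S_i$ increase. If all $s_j\ge s>0$, the two identities give
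$$\sum_{|j|=k}\mathsf g_{oj}^2\le\frac{\rho^k}{s},\qquad\rho=\frac1{1+(1-\theta^2)s}<1.\tag{9}$$

### B. Best linear estimate

The local limit of our model is a Galton–Watson tree with Poisson$(c)$ offspring. A child copies its parent's group with probability $\theta$ and otherwise takes a uniform group. Annotations are drawn as before, and loads are drawn from the limiting law in condition 3. Let $\mathcal F$ be generated by the tree, the classes, and the loads. Balance ensures that conditioning on $\mathcal F$ leaves the law of the groups on the tree unchanged. Hence
$$\mathbb E[x_ix_j\mid\mathcal F]=\Sigma_{ij},\qquad\mathbb E[x_iz_j\mid\mathcal F]=\eta_j^2\Sigma_{ij},\qquad \mathbb E[z_j^2\mid\mathcal F]=\eta_j^2.$$

For use in the proof only, give every node an independent uniform sign $\iota_j$. For $\tau\ge0$, let $\hat x_i^\tau$ be the orthogonal projection of $x_i$, conditionally on $\mathcal F$, onto the closed span of all $z_j$ and all $\sqrt\tau x_j+\iota_j$. Let $\hat x_i^{\tau,k}$ use only nodes within distance $k$ of $i$. It converges to $\hat x_i^\tau$ in $L^2$ as $k\to\infty$. For $\tau=0$ the signs play no role, and we write $\hat x$ and $\hat x^{(k)}$.

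**Lemma 4.**

(a) $(\Lambda+\mathsf s)\hat x=(I+\mathsf s)z$ and $\mathbb E[\hat x_o^2]=\mathbb E[\hat x_ox_o]=q_*$.

(b) $\mathbb E[x_i-\hat x_i^{\tau,k}\mid\mathcal F,y_j]=0$ whenever $\operatorname{dist}(i,j)\le k$.

(c) For $\tau>0$, the conditional covariance of $x-\hat x^\tau$ is at most $I/\tau$.

(d) $\mathbb E(\hat x_o^\tau-\hat x_o)^2\to0$ as $\tau\downarrow0$.

*Proof.* (a) Put $b_i=(1+s_i)z_i+\tau x_i+\sqrt\tau\iota_i$. Then
$$[(\Lambda+\mathsf s+\tau)x-b]_i=(\Lambda x)_i+[s_ix_i-(1+s_i)z_i]-\sqrt\tau\iota_i .$$
The middle term has mean zero given $\mathcal F$ and all groups. The covariances of the three terms with $z_j$ are $\eta_i^2\delta_{ij}$, $-\eta_i^2\delta_{ij}$, and $0$. Their covariances with $\sqrt\tau x_j+\iota_j$ are $\sqrt\tau\delta_{ij}$, $0$, and $-\sqrt\tau\delta_{ij}$. Projecting therefore gives $(\Lambda+\mathsf s+\tau)\hat x^\tau=b$.

Apply this to the tree cut at depth $k$. By Eq. (8), $\mathbb E[\hat x_o^{\tau,k}x_o\mid\mathcal F]=q_o$, computed with $s_j+\tau$ in place of $s_j$. Letting $k\to\infty$ at $\tau=0$ completes (a).

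(b) Within a class, any function of $y_j$ is a multiple of $z_j$ plus a function $h$ orthogonal to $z_j$, and hence to $x_j$. For $i\neq j$, the conditional means of $x_i$ and $z_i$ given $(\mathcal F,\sigma_j,y_j)$ are multiples of $x_j$. Thus $h$ is orthogonal to every $x_i$, $z_i$, and $\iota_i$. The residual is orthogonal to $z_j$ by definition.

(c) The estimate $\sum_ja_j(x_j+\iota_j/\sqrt\tau)$ of $a^\top x$ has mean squared error $|a|^2/\tau$, and the projection does at least as well.

Part (d) is proved in Appendix A. ∎

## V. Analysis of scotch-taping on the stochastic block model

Below, "whp" means with probability tending to one, and $C$ denotes constants independent of $N$. For vectors that also depend on a radius $k$, we write $u\approx u'$ if
$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb P(|u-u'|^2>\varepsilon N)=0\quad\text{for every }\varepsilon>0.$$
For scalars we omit the factor $N$.

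### A. Local averages and the spectral band

A *local function* depends on a ball of fixed radius, including its groups, annotations, loads, and signs. We require it to be continuous in the loads and bounded by a constant times a power of the ball's size. Evaluating it at every node of $G$ gives a vector $u$. An example is $\hat x^{\tau,k}$, set to zero when the ball is not a tree.

Let $\bar u_i$ be the mean of $u_o$ on the tree given that the root has annotation $y_i$ and load $\ell_i$. Let $\Pi$ be the orthogonal projection onto the span of the $h^r$. Then $W=W\Pi$ and $\|W\|\le C$. The next two lemmas are proved in Appendix B.

**Lemma 5.** For a balanced tape and a local function $u$,
$$\frac1N\sum_iu_i\to\mathbb Eu_o\ \text{ in probability},\qquad|\Pi(u-\bar u)|^2=o_P(N).$$

**Lemma 6.** For each $t\in(0,1)$, whp $A\preceq tD+C_tI$, for $G$ and all its subgraphs. In particular,
$$\Lambda\succeq\tfrac12\gamma\theta D-CI.\tag{10}$$
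For each $\varepsilon>0$ there is $\alpha>0$ such that, whp, $u^\top\Lambda u\ge-\varepsilon|u|^2$ for all $u$ supported on at most $\alpha N$ nodes.

Define
$$\mathsf M_0=D_U^{-1/2}(A+D)D_U^{-1/2},\qquad\mathsf M=\mathsf M_0+2D_U^{-1/2}WD_U^{-1/2}.$$
Both have norm at most 2, and $\mathsf M$ has eigenpairs $(\lambda_n,D_U^{1/2}\phi_n)$. Applied to moments, Lemma 5 shows that the empirical spectral law of $\mathsf M_0$ converges to the mean spectral measure $\pi$ at the root of the tree. The same holds for $\mathsf M$, since $W$ has rank $o(N)$.

**Lemma 7.** Let $\ell_0$ be the smallest point in the support of the limiting load law, and put $t=1/(1+\ell_0)$. Then $\pi[1+t,2]=0$, and $\lambda_m\ge1+t-o_P(1)$ for $m=o(N)$.

*Proof.* We use the identity
$$\frac{t}{1-t^2}\bigl(tu_i^2+tu_j^2-2u_iu_j\bigr)=\frac{(u_i-tu_j)^2}{1-t^2}-u_i^2.\tag{11}$$
Sum it over the edges of the tree, with $i$ the child. Since $(1+t)\ell_0=(1-t^2)/t$, every finitely supported $u$ satisfies
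$$u^\top[(1+t)D_U-A-D]u\ge\frac{1-t^2}{t}u_o^2 .$$
By continuity, $(1+t)I-\mathsf M_0$ dominates a positive multiple of $e_oe_o^\top$ on $\ell^2$. Thus there is no spectrum above $1+t$, and any eigenvector at $1+t$ vanishes at the root. This proves the first claim.

On a star with $n$ leaves and all loads $\ell_0$, the vector $u=(1,t,\dots,t)$ gives equality above, while $u^\top D_Uu\ge n$. The top eigenvalue of the star therefore tends to $1+t$ as $n\to\infty$. With positive probability, the tree is such a star with loads close to $\ell_0$. Hence $\pi(1+t-\varepsilon,2]>0$ for every $\varepsilon>0$, which gives the second claim. ∎

### B. Upper bound for balanced tapes

We prove Theorem 1 by showing that the leading eigenvectors are asymptotically orthogonal to the error of the best linear estimate.

Fix $\tau,\varepsilon>0$. By Lemma 7, there are $\beta>0$ and a polynomial $P$ with
$$P\ge1\ \text{ on }[1+t-\beta,2],\qquad\int P^2d\pi\le\varepsilon\tau.$$
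For $k>\deg P$, put $u=D_U^{-1/2}(x-\hat x^{\tau,k})$.

For $n\le\deg P$, the root entry of $D_U^{-1/2}\mathsf M_0^nu$ on the tree is a linear combination of residuals within distance $n$, with $\mathcal F$-measurable coefficients. By Lemma 4(b), its mean given $(y_o,\ell_o)$ is zero. Lemma 5 gives
$$|WD_U^{-1/2}\mathsf M_0^nu|=o_P(\sqrt N).$$
Induction on $n$ now yields $|P(\mathsf M)u-P(\mathsf M_0)u|=o_P(\sqrt N)$. By Lemma 5, dominated convergence, and Lemma 4(c),
$$\frac{|P(\mathsf M)u|^2}{N}\approx\mathbb E\Bigl[\bigl(P(\mathsf M_0)D_U^{-1/2}(x-\hat x^\tau)\bigr)_o^2\Bigr]\le\frac1{\tau\ell_0}\int P^2d\pi\le\frac{\varepsilon}{\ell_0}.\tag{12}$$

By Lemmas 6 and 7, whp every $\phi\in\mathcal E_m$ satisfies
$$(1+t/2)\,\phi^\top D_U\phi\le\phi^\top(A+D+2W)\phi\le(1+t/4)\,\phi^\top D_U\phi+C|\phi|^2 .$$
Thus $|D_U^{1/2}\phi|\le C|\phi|$, with $C$ independent of $\tau$, $\varepsilon$, and $k$. Whp $P\ge1$ at the first $m$ eigenvalues, so
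$$|\phi^\top(x-\hat x^{\tau,k})|=|u^\top D_U^{1/2}\phi|\le C\,|P(\mathsf M)u|\,|\phi|.$$
We combine this with Eq. (12), let $\varepsilon\downarrow0$, and then let $\tau\downarrow0$ using Lemmas 4(d) and 5. The result is
$$\sup_{0\ne\phi\in\mathcal E_m}\frac{|\phi^\top(x-\hat x^{(k)})|}{\sqrt N\,|\phi|}\approx0.\tag{13}$$
Since $|\hat x^{(k)}|^2/N\approx q_*$, the Cauchy–Schwarz inequality proves Theorem 1. ∎

### C. The optimal tape

We now prove Theorem 2. The weights (5) satisfy
$$\gamma(1+\theta)\ell_i^*=2\gamma w_2(\omega_i)=1+s_i.$$
Therefore the matrix $Q=(1+\theta)D_U-A-D-2W$ obeys
$$\gamma Q=\Lambda+\mathsf s-2\gamma W.\tag{14}$$

By Lemmas 4(b) and 5, $W\hat x^{(k)}\approx Wz$. The vector $z$ is constant on each annotation hyperedge and has mean $o_P(1)$ on each class hyperedge. Hence $2\gamma W\hat x^{(k)}\approx(I+\mathsf s)z$. Lemmas 4(a) and 5 also give $(\Lambda+\mathsf s)\hat x^{(k)}\approx(I+\mathsf s)z$. Consequently,
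$$Q\hat x^{(k)}\approx0,\qquad(\mathsf M-1-\theta)D_U^{1/2}\hat x^{(k)}\approx0.$$

Since $D_U^{-1/2}$ is bounded, for every fixed $\beta>0$ we have $\hat x^{(k)}\approx\phi$ for some $\phi$ spanned by eigenvectors with $|\lambda-1-\theta|\le\beta$. This vector has $\operatorname{ov}(\phi)\approx q_*$.

Because $\ell_i^*\ge(1-\theta)/\theta$, Lemma 7 gives $\pi[1+\theta,2]=0$. The limiting fraction of eigenvalues at or above $1+\theta-\beta$ thus tends to zero with $\beta$. Letting $\beta\downarrow0$ sufficiently slowly, and using Theorem 1, proves (a).

To reduce the dimension to a constant, we use the following result, proved in Appendix C.

**Proposition 8.** For every $s_0>0$, whp $\ \Lambda+c\theta\,\mathbf 1\mathbf 1^\top/N+s_0I\succ0$.

Suppose all reliabilities are positive. If $\Pi\phi=0$, then $W\phi=0$ and $\mathbf 1^\top\phi=0$. Equation (14) and Proposition 8 give
$$\gamma\,\phi^\top Q\phi\ge\tfrac12(\min_i s_i)|\phi|^2.$$
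Combining this with Eq. (10) yields $\phi^\top Q\phi\ge\beta_0\,\phi^\top D_U\phi$ for a constant $\beta_0>0$. The rank of $\Pi$ is at most $|\mathcal Y|$, so the min–max principle gives
$$\lambda_{|\mathcal Y|+1}\le1+\theta-\beta_0\quad\text{whp}.$$
Taking $\beta<\beta_0$ above proves (b).

For noisy labels, $|\mathcal Y|=K$ and the tape does not depend on $f$. The vector $\hat x^{(k)}$ is linear in $f$, and $|\hat x^{(k)}|^2/N\approx q_*$ for every normalized $f$. An orthonormal basis of mean-zero functions therefore gives $K-1$ asymptotically orthogonal approximate eigenvectors at $1+\theta$. Since $\lambda_1=2$, the corresponding eigenvalues are $\lambda_2,\dots,\lambda_K$. For $K=2$, the vector $\phi$ above is a multiple of $\phi_2$. This proves (c). ∎

### D. Necessity of hyperedges that mix annotations

Let $(\lambda,\phi)$ be as in Theorem 3, normalized by $|\phi|^2=q_*N$ and $x^\top\phi\ge0$. Equation (13) gives $\phi^\top\hat x^{(k)}/N\approx q_*$, and hence $\phi\approx\hat x^{(k)}$.

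Put $L_\lambda=\lambda D_U-A-D$, so that $L_\lambda\phi=2W\phi$. On the tree, Lemma 4(a) gives
$$(L_\lambda\hat x)_o=(1+\theta)\ell_o^*z_o+\bigl[\lambda\ell_o-(1+\theta)\ell_o^*+(\lambda-1-\theta)d_o\bigr]\hat x_o.\tag{15}$$

For $n=1,2$, let $J_n$ indicate that the component of $o$ is a star centered at $o$ with $n$ leaves. For continuous $h$, the local function $u_o=h(y_o,\ell_o)J_n(\hat x_o-z_o)$ has $\bar u=0$ by Lemma 4(b). Lemma 5 gives $u^\top L_\lambda\phi=2u^\top W\phi=o_P(N)$.

Since $|L_\lambda u|=O(\sqrt N)$, we may replace $\phi$ by $\hat x^{(k)}$. By Eq. (15), every point $\lambda$ in the support of a subsequential limit law of the eigenvalue satisfies
$$\mathbb E\Bigl[h(y_o,\ell_o)J_n(\hat x_o-z_o)^2\bigl(\lambda\ell_o-(1+\theta)\ell_o^*+n(\lambda-1-\theta)\bigr)\Bigr]=0.$$
The conditional mean of $J_n(\hat x_o-z_o)^2$ given $(y_o,\ell_o)$ is positive. Indeed, a leaf of positive reliability has a nonconstant $z_j$, which enters $\hat x_o$ with a nonzero coefficient. As $h$ is arbitrary, the last factor vanishes almost surely for both values of $n$. Thus $\lambda=1+\theta$ and $\ell_o=\ell_o^*$.

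Finally, $W\phi\approx W\hat x^{(k)}\approx Wz$ and $|L_\lambda z|=O_P(\sqrt N)$. Equation (15) then gives
$$\frac2Nz^\top Wz\approx\frac1Nz^\top L_\lambda\phi\approx(1+\theta)\,\mathbb E[\ell_o^*z_o^2],$$
which is Eq. (6). ∎

## VI. Discussion

Among balanced tapes, the best leading eigenvectors perform exactly as well as the best linear estimate on the local tree. For noisy labels, Eq. (5) achieves this by adding a uniform hyperedge to the label hyperedges. Although that hyperedge carries no information, it does better than any weighting of the label hyperedges that keeps the tape balanced.

The benefit persists for arbitrarily weak annotations. Put $X_k=\sum_{|j|=k}z_j$ and $a=\mathbb E\eta_o^2>0$. Counting pairs by their last common ancestor gives
$$\mathbb E[X_k\hat x_o]=\mathbb E[X_kx_o]=a(c\theta)^k,\qquad\mathbb EX_k^2=ac^k+a^2(c\theta)^{2k}\sum_{j=0}^{k-1}(c\theta^2)^{-j}.$$
By the Cauchy–Schwarz inequality, $q_*\ge1-1/(c\theta^2)$ throughout the Kesten–Stigum regime $c\theta^2>1$, however small $a$ is.

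Condition 3 cannot simply be dropped from Theorem 1. Take $K=4$ and $f=(1,1,-1,-1)$, and let an annotation be a pair of groups. Each pair containing $\sigma_i$ has probability $(1+\eta)/6$, and each other pair has probability $(1-\eta)/6$. Equation (2) holds with a single class of reliability $\eta/\sqrt3$. It also holds with the class $\{\{1,2\},\{3,4\}\}$ of reliability $\eta$ and its complement of reliability zero.

The estimate $\hat x_o$ for the single class is a competitor in the projection for two classes. The two estimates differ: on an isolated edge $oj$ with $z_o=0$, Eq. (7) gives
$$\hat x_o=\frac{\theta(1-\eta_o^2)}{1-\theta^2\eta_o^2\eta_j^2}\,z_j,$$
whose coefficient is $\theta$ for two classes and smaller for one. The two-class value of $q_*$ is therefore strictly larger. By Theorem 2(a), it is attained by a tape that violates only condition 3 for the single class.

We do not know whether unequal loads can help for two groups with noisy labels. Our results also do not cover $\Theta(N)$ hyperedges or nonlinear readouts of the embedding.

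## Appendix A: Linearized message-passing equation

The transfer operator below is of the kind used in Refs. [10, 13]. Let $S$ be any solution of Eq. (4), where $s_o\ge0$ is not almost surely zero. We regard $v,p,\kappa$ as functions of $q\in[0,1]$. For a finite signed measure $\nu$ on $[0,1]$, define $\mathcal T\nu$ by
$$\int h\,d(\mathcal T\nu)=c\theta\int\mathbb E\Bigl[\frac{v^+h(q^+)}{1-p'}\Bigr]\nu(dq'),$$
where $v^+$ and $q^+$ belong to $S+\kappa'$.

Suppose the children in Eq. (7) carry independent pairs with $\mathbb E[\psi_j\delta_{q_j}]=\nu$, and $b_o=0$. The Mecke formula for Poisson processes then gives $\mathbb E[\psi_o\delta_{q_o}]=\mathcal T\nu$.

**Lemma 9.**

(a) If $0\le\nu\le\theta\mathcal T\nu$, or if $\nu=\theta\mathcal T\nu$, then $\nu=0$.

(b) Suppose $s_o$ is a positive constant and $\nu$ is absolutely continuous with respect to the law of $q$. Put $\tilde\nu=\nu-\nu([0,1])\delta_0$. If $\nu=\mathcal T\tilde\nu$, then $\nu=0$.

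*Proof.* Introduce the inner product
$$\langle\nu,\nu'\rangle=\iint\frac{\nu(dq)\nu'(dq')}{1-\theta^2qq'}=\sum_{n\ge0}\theta^{2n}\int q^nd\nu\int q^nd\nu'.\tag{16}$$
Substitution gives $\langle\mathcal T\nu,\nu'\rangle=c\theta\iint\Gamma\,d\nu\,d\nu'$, where
$$\Gamma(q,q')=\frac{1}{(1-p)(1-p')}\,\mathbb E\frac1{1+S+\kappa+\kappa'}.$$
Thus $\mathcal T$ is symmetric. It also preserves nonnegative measures.

Put $\chi=\mathbb E[q\delta_q]$ and $\chi_0=\mathbb E[s_ov\delta_q]\ne0$. Since $q=v(s_o+\sum_j\kappa_j)$, we have $\theta\mathcal T\chi=\chi-\chi_0$.

(a) If $0\le\nu\le\theta\mathcal T\nu$, then
$$\langle\nu,\chi\rangle\le\langle\nu,\theta\mathcal T\chi\rangle=\langle\nu,\chi\rangle-\langle\nu,\chi_0\rangle,$$
which forces $\nu=0$. If $\nu=\theta\mathcal T\nu$, apply this to $|\nu|$.

(b) We first show that
$$\langle\theta\mathcal T\nu',\nu'\rangle\le\langle\nu',\nu'\rangle\tag{17}$$
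for absolutely continuous $\nu'$. Since the kernels are bounded, it suffices to treat bounded densities. Here $q\ge s_o/(1+s_o)$, so $|\nu'|\le C\chi$, and hence $|(\theta\mathcal T)^n\nu'|\le C\chi$ for all $n$. Normalize $\langle\nu',\nu'\rangle=1$. Repeated use of the Cauchy–Schwarz inequality gives
$$\langle\theta\mathcal T\nu',\nu'\rangle\le\langle(\theta\mathcal T)^{2^n}\nu',\nu'\rangle^{2^{-n}}\le C^{2^{-n}}\to1.$$

Next,
$$(1-pp')\Gamma(q,q')=1-\mathbb E\frac{S}{1+S+\kappa+\kappa'}.$$
The subtracted kernel is positive semidefinite, since it equals $\int_0^\infty\mathbb E[Se^{-(1+S)u}]e^{-\kappa u}e^{-\kappa'u}du$. As $\tilde\nu$ has total mass zero,
$$\langle\mathcal T\tilde\nu,\tilde\nu\rangle\le\langle\mathcal T(p\tilde\nu),p\tilde\nu\rangle.$$

Equation (16) also gives $\langle\nu,\tilde\nu\rangle=\langle\tilde\nu,\tilde\nu\rangle$ and $\langle p\tilde\nu,p\tilde\nu\rangle=\theta^2\langle\tilde\nu,\tilde\nu\rangle$. Applying Eq. (17) to $p\tilde\nu=p\nu$, we obtain
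$$\langle\tilde\nu,\tilde\nu\rangle=\langle\mathcal T\tilde\nu,\tilde\nu\rangle\le\theta^{-1}\langle p\tilde\nu,p\tilde\nu\rangle=\theta\langle\tilde\nu,\tilde\nu\rangle.$$
Therefore $\tilde\nu=0$ and $\nu=\mathcal T\tilde\nu=0$. ∎

*Proof of Lemma 4(d).* Let $S_i^\tau$ be the increasing limit of Eq. (7) on the subtree below $i$, with $s_j+\tau$ in place of $s_j$. As $\tau\downarrow0$, these values decrease to a solution $\bar S_i\ge S_i^0$ of the original recursion. The difference $\Delta_i=\bar S_i-S_i^0$ satisfies
$$\Delta_i=\sum_j\frac{\theta^2\Delta_j}{[1+(1-\theta^2)\bar S_j][1+(1-\theta^2)S_j^0]}\le\sum_j\frac{\theta^2\bar v_j\Delta_j}{1-\bar p_j}.$$
Thus $\nu=\mathbb E[\bar v\Delta\,\delta_{\bar q}]$ obeys $0\le\nu\le\theta\mathcal T\nu$ for the operator built from $\bar S$. Lemma 9(a) gives $\Delta=0$. Since the projections are nested,
$$\mathbb E(\hat x_o^\tau-\hat x_o)^2=\mathbb E\frac{S_o^\tau}{1+S_o^\tau}-q_*\to0.\qquad∎$$

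## Appendix B: Local averages and sparse subgraphs

*Proof of Lemma 5.* Generate $G$ from independent uniform variables, one for each pair. The pairs whose variable is below $Kc/N$ form an Erdős–Rényi graph $G^+\supseteq G$. The sizes of its fixed-radius balls have uniformly bounded moments, so by truncation we may assume that $u$ is bounded.

Condition on the annotations and the tape. The groups, signs, and uniform variables remain independent. By condition 3, the usual Poisson approximation for breadth-first exploration gives $\max_i|\mathbb Eu_i-\bar u_i|=o_P(1)$.

Let $B_i$ be the ball around $i$ in $G^+$ whose radius is that of $u$. Resampling a variable at node $i$ changes $u$ only on $B_i$. Resampling a pair matters only if it belongs to $G^+$ before or after resampling, and then only near its endpoints. For a fixed vector $a$, the Efron–Stein and Cauchy–Schwarz inequalities give
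$$\operatorname{Var}(a^\top u)\le C\,\mathbb E\sum_i(1+d_i^+)|B_i|\sum_{j\in B_i}a_j^2\le C|a|^2.$$
Taking $a=\mathbf 1/N$ proves the first claim. Summing over an orthonormal basis of the range of $\Pi$ gives $\mathbb E|\Pi(u-\mathbb Eu)|^2\le CR=o(N)$, which proves the second. ∎

*Proof of Lemma 6.* Suppose every node set $X$ of a graph spans at most $a|X|$ edges. By the max-flow min-cut theorem, each edge can be divided between its endpoints so that no node receives more than $a$. This is the fractional form of Hakimi's orientation theorem [15]. Summing Eq. (11) with these shares gives
$$I+\frac t{1-t^2}(tD-A)\succeq(1-a)I.\tag{18}$$

The expected number of $n$-node sets in $G$ spanning at least $(1+\varepsilon)n$ edges is at most $[C(n/N)^\varepsilon]^n$. For small $\alpha$, the sum over $n\le\alpha N$ tends to zero. Larger sets span at most all $O(N)$ edges, so whp Eq. (18) holds with constant $a$ for every subgraph. This proves the first claim, and $t=\theta/2$ gives Eq. (10).

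For the last claim, apply Eq. (18) with $t=\theta$ and $a=1+\varepsilon$ to the subgraph induced on the support of $u$. Edges leaving the support only increase $u^\top\Lambda u$. ∎

## Appendix C: Absence of further outliers

We prove Proposition 8. Nonnegativity of the nontrivial Bethe Hessian spectrum at parameter $1/\theta$ was predicted in Ref. [11]. When $c\theta^2>1$, this parameter is smaller than the value $\sqrt c$ treated in Refs. [9, 10], so we give a direct cavity argument. Using a resolvent trace to stay away from the spectrum is an idea borrowed from the barrier method [14].

Put $\Lambda'=\Lambda+c\theta\mathbf 1\mathbf 1^\top/N$ and $M=4/s_0^2$. Whenever $\Lambda'+s\succ0$, define
$$\mathsf G(s)=(\Lambda'+s)^{-1},\qquad\Theta(s)=\frac1N\operatorname{tr}\mathsf G(s)^2.$$
The function $\Theta$ decreases from infinity to zero. Let $s_G$ be the least $s\ge s_0$ in this range with $\Theta(s)\le M$. If $s_G>s_0$, then $\Theta(s_G)=M$. It therefore suffices to prove
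$$\mathbb P(\Theta(s_G)=M)\to0.\tag{19}$$

By Eq. (10), $s_G\le C$ whp. Write $\mathsf G=\mathsf G(s_G)$, take an independent standard Gaussian vector $\zeta$, and put
$$\psi=\mathsf G\zeta,\qquad\mu_G=\frac1N\sum_i\delta_{(\sigma_i,\mathsf G_{ii},\psi_i)}.$$
Since $\sum_i|\mathsf Ge_i|^2\le MN$, the pair $(s_G,\mu_G)$ is tight. Let $(s,\mu)$ be any subsequential limit in law. By Fatou's lemma, $\int\psi^2d\mu<\infty$ almost surely.

### 1. Diagonal entries

Let $i$ be a uniform node. Whp its ball of radius $k+1$ is a tree. Let $u$ be the root column of $\mathsf g$ for its ball of radius $k$, with all $s_j=s_G$, extended by zero.

The residual $(\Lambda+s_G)u-e_i$ equals $\gamma\theta n_ju_j$ at a depth-$k$ node $j$ with $n_j$ children, and $-\gamma u_j$ at each of those children. It vanishes elsewhere. The rank-one part of $\Lambda'$ adds a vector of norm $o_P(1)$.

By Eq. (8), replacing $s_G$ by $s_0$ only increases $u_j$. In the local limit, the $n_j$ are Poisson variables independent of the first $k$ generations. Equation (9) thus shows that the norm of the residual is $\approx0$. Since $|\mathsf Ge_i|=O_P(1)$, we obtain $\mathsf G_{ii}\approx u_i$.

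The value $u_i$ is $s_0^{-2}$-Lipschitz in $s_G$. By Lemma 5, the second coordinate under $\mu$ is therefore independent of the uniform first coordinate. It has the law of $v=1/(1+S)$, with $S$ defined by Eq. (4) for $s_o=s$.

### 2. The limit satisfies the message-passing equation

Fix a node $o$ and delete its edges. A superscript $0$ denotes the objects defined above for this graph, including its own shift $s^0$. Step 1 applies to them as well.

Let the columns of $U$ be the coordinate vectors of $o$ and its neighbors in $G$. Then
$$\Lambda'=\Lambda'^{\,0}+UYU^\top,\qquad Y=\Lambda_{\rm star}-I.$$
Given the remaining graph, the groups, and $\zeta$, the neighbors are chosen independently with the probabilities (1). Hence
$$\mathbb E\sum_{j\sim o}|\mathsf G^0e_j|^2\le KcM,\qquad\mathbb E\sum_{j,j'\sim o,\ j\ne j'}(\mathsf G^0_{jj'})^2\le\frac{(Kc)^2M}N.$$

Because $o$ is isolated after the deletion,
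$$(1+s^0)\mathsf G^0e_o=e_o-c\theta\,\mathsf G^0\mathbf 1/N.$$
Using $\|\mathsf G^0\|\le\sqrt{MN}$, we get $|\mathsf G^0e_o|\le C$. It follows that $\mathsf G^0_{oo}=(1+s^0)^{-1}+o(1)$ and that $\mathsf G^0_{oj}=o_P(1)$ for neighbors $j$. The same identity gives
$$(1+s^0)\psi_o^0=\zeta_o-c\theta\int\psi\,d\mu^0.$$

Thus $Z=U^\top\mathsf G^0U$ is asymptotically diagonal. By Step 1, the numbers $S_j=1/\mathsf G^0_{jj}-1$ are tight and at least $s_0-o_P(1)$. Whp,
$$Z^{-1}+Y=\Lambda_{\rm star}+\operatorname{diag}(s^0,(S_j)_{j\sim o})+o_P(1)\succeq\tfrac12s_0I.$$
The eigenvalues of $(\mathsf G^0)^{1/2}(\Lambda'+s^0)(\mathsf G^0)^{1/2}$ other than 1 are eigenvalues of $I+Z^{1/2}YZ^{1/2}$. Hence $\Lambda'+s^0\succ0$.

For $\mathsf G^1=\mathsf G(s^0)$, the resolvent identity gives
$$U^\top\mathsf G^1=(Z^{-1}+Y)^{-1}Z^{-1}U^\top\mathsf G^0,\qquad\|\mathsf G^1-\mathsf G^0\|_F=\|\mathsf G^0UYU^\top\mathsf G^1\|_F=O_P(1).\tag{20}$$
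Up to $o_P(1)$, the pair $(\mathsf G^1_{oo},(\mathsf G^1\zeta)_o)$ is therefore the output of Eq. (7). The inputs are $(v_j,\psi_j)=(\mathsf G_{jj}^0,\psi_j^0)$, $s_o=s^0$, and $b_o=\zeta_o-c\theta\int\psi\,d\mu^0$.

It remains to replace $s^0$ by $s_G$. Equation (20) gives $\Theta(s^0)=\Theta^0(s^0)+o_P(1)$. There are two cases in which the shifts differ.

- If $s_G>s^0$, then $M=\Theta(s_G)\le\Theta(s^0)\le M+o_P(1)$.
- If $s_G<s^0$, then $\Theta^0(s^0)=M$, so $M-o_P(1)\le\Theta(s^0)\le\Theta(s_G)\le M$.

In all cases, $\Theta(s^0)-\Theta(s_G)=o_P(1)$.

For $\varepsilon>0$, define $s_-<s_G<s_+$ by $\Theta(s_\mp)=\Theta(s_G)\pm\varepsilon$. If $\Theta(s_G)\le\varepsilon$, take $s_+=\infty$ and $\mathsf G(s_+)=0$. Put $\Delta=\mathsf G(s_-)-\mathsf G(s_+)$. Whp $s^0\in[s_-,s_+]$, and then $(\mathsf G^1-\mathsf G)^2\preceq\Delta^2$.

The inequality $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$ gives $\operatorname{tr}\Delta^2\le2\varepsilon N$. The definition of $\Delta$ does not single out $o$, so exchangeability gives $\mathbb E|\Delta e_o|^2\le2\varepsilon$. As $\varepsilon$ is arbitrary,
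$$|(\mathsf G^1-\mathsf G)e_o|=o_P(1),\qquad\|\mathsf G^1-\mathsf G\|_F^2=o_P(N).\tag{21}$$

Whp, both shifts are bounded, $\Lambda'\succeq-CI$, and $\operatorname{tr}\Lambda'\le CN$. At least half of the eigenvalues of $\Lambda'$ are then bounded, so Eq. (21) also forces $s_G-s^0=o_P(1)$. By Eqs. (20) and (21), $\mu_G$ and $\mu^0$ are asymptotically equal.

The variables $(\sigma_o,\zeta_o)$ are asymptotically independent of $(s^0,\mu^0)$. Indeed, $\sigma_o$ affects one atom, and $\zeta_o$ changes $\psi^0$ by a vector of norm $O_P(1)$. For bounded Lipschitz $\Phi$ and $h$, exchangeability gives
$$\mathbb E\Bigl[\Phi(s_G,\mu_G)\int h\,d\mu_G\Bigr]=\mathbb E\bigl[\Phi(s_G,\mu_G)\,h(\sigma_o,\mathsf G_{oo},\psi_o)\bigr].$$

We now pass to the limit. First moments converge because second moments are tight. Almost surely, $\mu$ is reproduced by the following operation:

1. Draw a uniform group $\sigma$ and a standard Gaussian $\zeta$.
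2. Draw children $(\sigma_j,v_j,\psi_j)$ from a Poisson process with intensity $c(1-\theta+K\theta\,\mathbb 1\{\sigma_j=\sigma\})\,\mu$.
3. Return $(\sigma,v,\psi)$ from Eq. (7), with $s_o=s$ and $b_o=\zeta-c\theta\int\psi\,d\mu$.

### 3. Second moment of a fixed point

For a function $g$ on the groups, put $\nu_g=\int g(\sigma)\psi\,\delta_q\,d\mu$. Recall that $q$ is independent of $\sigma$, and note that $\mathcal T\delta_0=c\theta\,\mathbb E[v\delta_q]$. The Mecke formula gives
$$\nu_g=\theta\mathcal T\nu_g\quad\text{if }g\text{ has mean zero},\qquad\nu_1=\mathcal T\bigl(\nu_1-\nu_1([0,1])\delta_0\bigr).$$
By Lemma 9, all these measures vanish. Thus $\mathbb E_\mu[\psi\mid\sigma,v]=0$, and in particular $b_o=\zeta$.

Iterate the fixed-point equation $k$ times. Writing $j^-$ for the parent of $j$,
$$\psi_o=\sum_{|j|<k}\mathsf g_{oj}\zeta_j+\sum_{|j|=k}\mathsf g_{oj^-}\frac{\theta\psi_j}{1-p_j}.$$
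Here $\mathsf g$ is computed with $s_j=s$ at depths less than $k$ and $s_j=S_j\ge s$ at depth $k$. The first sum has second moment at most $s^{-2}$, because $\|\mathsf g\|\le1/s$.

Given the tree, the groups, and the $v_j$, the terms of the second sum are independent and centered. Deleting generation $k$ only increases $\mathsf g_{oj^-}$. By Eq. (9), the second sum has second moment at most $C\rho^{k-1}\int\psi^2d\mu$, which tends to zero. Hence
$$\int\psi^2d\mu\le s^{-2}\le M/4.\tag{22}$$

### 4. No concentration on a small set

We show that the $\psi_i^2$ are uniformly integrable in probability. Write $(\Lambda+s_G)\psi=b$, where $b=\zeta-c\theta(\mathbf 1^\top\psi/N)\mathbf 1$. Equation (10) gives
$$\sum_i(1+d_i)\psi_i^2=O_P(N).$$
By Lemma 6, there is $\alpha>0$ such that, whp, every $u$ supported on at most $\alpha N$ nodes satisfies
$$\sum_i(1+d_i)u_i^2\le C\,u^\top(\Lambda+s_G)u.\tag{23}$$

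Let $X_a=\{i:|\psi_i|>a\}$, let $\psi^a$ be $\psi$ clipped to $[-a,a]$, and put $u=\psi-\psi^a$. Since $|X_a|\le|\psi|^2/a^2$, Eq. (23) applies for all sufficiently large $a$ with probability arbitrarily close to one. Moreover,
$$u^\top(\Lambda+s_G)u=u^\top b-u^\top(\Lambda+s_G)\psi^a\le\sum_{i\in X_a}|u_i|\bigl(|b_i|+Ca(1+d_i)\bigr).$$
The Cauchy–Schwarz inequality and Eq. (23) yield
$$\sum_{i\in X_a}\psi_i^2\le C\sum_{i\in X_a}b_i^2+Ca^2\sum_{i\in X_a}(1+d_i).$$

Summed over $a=2^n,2^{n+1},\dots,2^{2n}$, the last term is at most $C\sum_i(1+d_i)\psi_i^2$. For one of these levels it is therefore $O_P(N)/n$. The first term on the right is a vanishing fraction of $N$ as $n\to\infty$, because $|X_a|/N\to0$ and $b$ is a standard Gaussian vector plus a tight constant. Consequently,
$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\Bigl(\sum_{i:\,|\psi_i|>4^n}\psi_i^2>\varepsilon N\Bigr)=0\quad\text{for every }\varepsilon>0.$$

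Together with Eq. (22), this gives $\mathbb P(|\psi|^2\ge MN/2)\to0$. On the event $\Theta(s_G)=M$, however,
$$\mathbb E[|\psi|^2\mid G]=MN,\qquad\mathbb E[|\psi|^4\mid G]\le3(MN)^2.$$
The Paley–Zygmund inequality then gives $\mathbb P(|\psi|^2\ge MN/2\mid G)\ge1/12$. This proves Eq. (19) and Proposition 8. ∎

## References

[1] T. Kawamoto, Spectral clustering of annotated graphs using a factor graph representation, arXiv:2010.02791.

[2] M. E. J. Newman and A. Clauset, Structure and inference in annotated networks, Nat. Commun. **7**, 11863 (2016).

[3] E. Mossel and J. Xu, Local algorithms for block models with side information, ITCS (2016).

[4] Q. Yu and Y. Polyanskiy, Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations, arXiv:2211.15242.

[5] N. Binkiewicz, J. T. Vogelstein, and K. Rohe, Covariate-assisted spectral clustering, arXiv:1411.2158.

[6] J. Gaudio and N. Joshi, Exact community recovery under side information: Optimality of spectral algorithms, ICLR (2025).

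[7] A. A. Amini, A. Chen, P. J. Bickel, and E. Levina, Pseudo-likelihood methods for community detection in large sparse networks, Ann. Stat. **41**, 2097 (2013).

[8] A. Saade, F. Krzakala, and L. Zdeborová, Spectral clustering of graphs with the Bethe Hessian, NIPS (2014).

[9] L. Stephan and Y. Zhu, Community detection with the Bethe-Hessian, arXiv:2411.02835.

[10] D. Dong and T. McKenzie, Bethe Hessian recovery through the Kesten–Stigum regime, arXiv:2610.41802.

[11] L. Dall'Amico, R. Couillet, and N. Tremblay, Revisiting the Bethe-Hessian: Improved community detection in sparse heterogeneous graphs, arXiv:1901.09715.

[12] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. **10**, 410 (2000).

[13] R. Abou-Chacra, P. W. Anderson, and D. J. Thouless, A selfconsistent theory of localization, J. Phys. C **6**, 1734 (1973).

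[14] J. Batson, D. A. Spielman, and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. **41**, 1704 (2012).

[15] S. L. Hakimi, On the degrees of the vertices of a directed graph, J. Franklin Inst. **279**, 290 (1965).
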